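\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sg}{\{\pm1\}}

\begin{document}

\title{Tight limits of privacy amplification from chained Bell systems\\ against non-signalling memory attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob run $n$ rounds of a chained Bell test, with $N$ settings each, on one pair of devices with memory, and Alice hashes her outputs to a single bit. Arnon-Friedman and Ta-Shma showed that an adversary bound only by time-ordered non-signalling conditions can keep this bit at distance $\Omega(1/n)$ from uniform. We find the smallest distance that hashing can guarantee against an adversary who knows the hash function and Alice's input string. Suppose first that only the statistics entering the inequality are prescribed: independent unbiased rounds, with equal errors and Bell value $0<I_N\le1$. Then the distance is exactly $I_N/2$ for every $n$, so no hash function improves on the first raw bit. For $N=2$ this settles the case of noisy PR boxes. Suppose next that the statistics of maximally entangled qubits are prescribed on all pairs of inputs. Then the distance is $\Theta(N^{-2+2^{1-n}})$, with absolute constants, and the XOR attains this order. For these statistics hashing lowers the distance from $\Theta(1/N)$ to $\Theta(1/N^2)$ in $\log_2\log_2N+O(1)$ rounds, and no number of rounds gives a smaller order.
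\end{abstract}

\section{Introduction}

\subsubsection*{Device independent key distribution}

A Bell violation certifies some secrecy even against an adversary, Eve, who need not obey quantum theory, as long as she cannot signal. Barrett, Hardy and Kent built a key distribution protocol on this fact \cite{BHK}. For the chained Bell inequality $I_N\ge1$, the quantitative statement is that an output bit is within distance $I_N/2$ of uniform from Eve's point of view \cite{BKP}.

There are two established ways to make this distance small. One is to drive $I_N$ to zero, which can be done with two devices but requires vanishing noise \cite{BCK}. The other is to hash the outputs of many rounds \cite{HRW1,Masanes}. This tolerates noise, but the security proofs assume that no round can signal to any other. A device that is used repeatedly does not meet that assumption, since it can remember its past. It meets only the \emph{time-ordered} conditions, which forbid signalling between the parties and from later rounds to earlier ones.

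\subsubsection*{Privacy amplification}

Privacy amplification (PA) is the hashing step taken by itself. Alice applies a public function $f$ to her $n$ outputs, and wants the resulting bit to be closer to uniform, given Eve's information, than the raw bits were.

H\"anggi, Renner and Wolf studied noisy Popescu--Rohrlich (PR) boxes with no constraints inside the laboratories, and showed that hashing gains at most a factor of $4$ \cite{HRW2}. Their attack survives some additional constraints \cite{AHT}. Under the time-ordered conditions, Arnon-Friedman and Ta-Shma \cite{AT} considered the quantum chained system and proved that every $f$ leaves a distance of at least
\begin{equation}\label{eq:AT}
\frac{I_N}{2N}\cdot\frac{2}{3n}.
\end{equation}
They asked whether this is tight. Salwey and Wolf \cite{SW,Salwey} introduced a larger family of attacks, which gives a constant distance for majority as well as for linear functions, and they left general functions open. The randomness of the unhashed string is studied in \cite{BPA,RLW}, and the latter work lists time-ordered PA as an open problem.

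In this paper we ask for the true value of the quantity bounded in \eqref{eq:AT}. The chained inequality involves only $2N$ of the $N^2$ pairs of inputs, which are called the allowed pairs in \cite{AT}. The answer depends on whether anything is prescribed on the other pairs.

Suppose that, as in \cite{AT}, only the allowed pairs are considered, and that on them the rounds are independent and unbiased with equal errors. We show that for every $N\ge2$, every $n$ and every $0<I_N\le1$, the bound \eqref{eq:AT} can be replaced by $I_N/2$ (Theorem \ref{thm:exact}). This is larger by the factor $3Nn/2$, and it is exact, because the first raw bit attains it. For $N=2$ all pairs are allowed, and the result says that no hash of PR boxes with error $\delta\le1/4$ does better than the single-box value $2\delta$. For $N\ge3$, the behaviour of our system on the other pairs is independent of $f$ but depends on the input string from which Alice derives her key. Eve must then know this string when she builds the devices.

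Suppose instead that the system has exactly the statistics of $n$ maximally entangled pairs, on all inputs. We show that the best achievable distance is
\[
\Theta\bigl(N^{-2+2^{1-n}}\bigr),
\]
with constants independent of both $n$ and $N$ (Theorem \ref{thm:quantum}). One round gives the order $N^{-1}$, two rounds give $N^{-3/2}$, three give $N^{-7/4}$, and the limit is $N^{-2}$. Here Eve may choose her measurement after Alice's inputs are announced. The upper bound is attained by the XOR. Thus, for large $N$, a limited amount of PA is possible against memory attacks, and it comes from correlations that do not appear in the Bell inequality.

\section{Preliminaries}

\subsubsection*{Chained Bell inequalities}

We write all bits as signs, so that the XOR is the product $x_1\cdots x_n$. Fix $N\ge2$. In each round Alice has an input in $\cU=\{0,2,\dots,2N-2\}$ and Bob has an input in $\cV=\{1,3,\dots,2N-1\}$. Place the numbers $0,\dots,2N-1$ in order on a cycle. The set $G_N\subseteq\cU\times\cV$ of \emph{allowed pairs} consists of the $2N$ edges of this cycle. Put $s(0,2N-1)=-1$, and $s(u,v)=1$ on all other edges. The chained inequality \cite{BC} states that local systems satisfy
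\[
I_N=\sum_{(u,v)\in G_N}\Pr[XY\ne s(u,v)\mid u,v]\ \ge\ 1 .
\]

Measuring a maximally entangled pair of qubits at the angles $\theta_j=\pi j/(2N)$ gives the system
\begin{equation}\label{eq:Q}
Q(x,y|u,v)=\tfrac14\bigl(1+xy\cos(\theta_u-\theta_v)\bigr).
\end{equation}
Its error on each allowed pair is
\begin{equation}\label{eq:delta}
\delta_N=\sin^2\frac{\pi}{4N},\qquad\text{and}\qquad \frac1{4N^2}\le\delta_N\le\frac{\pi^2}{16N^2}\le\frac{5}{8N^2}.
\end{equation}
Its Bell value is $2N\delta_N<1$.

\subsubsection*{Non-signalling systems}

An $n$-round system is a conditional distribution $P(x,y|u,v)$ with $x,y\in\sg^n$, $u\in\cU^n$ and $v\in\cV^n$. We write $x_{<i}$, $x_{\le i}$ and $x_{\ge i}$ for the corresponding substrings.

\begin{defn}\label{def:tons}
(Time-ordered non-signalling system \cite{AT}). $P$ is time-ordered non-signalling if for each $1\le i\le n$:
\begin{enumerate}
\item[(A)] $\sum_{x_{\ge i}}P(x,y|u,v)$ does not depend on $u_{\ge i}$;
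\item[(B)] $\sum_{y_{\ge i}}P(x,y|u,v)$ does not depend on $v_{\ge i}$.
\end{enumerate}
\end{defn}

\begin{defn}\label{def:chained}
(Chained system). A time-ordered non-signalling system is \emph{$\delta$-chained} if
\[
P(x,y|u,v)=\prod_{i=1}^n\tfrac14\bigl(1+(1-2\delta)\,s(u_i,v_i)\,x_iy_i\bigr)
\]
whenever all the pairs $(u_i,v_i)$ are allowed.
\end{defn}

The Bell value of a $\delta$-chained system is $I_N=2N\delta$. The quantum system $Q^{\otimes n}$ is $\delta_N$-chained. For $N=2$ there is just one $\delta$-chained system, the product of $n$ unbiased PR boxes with error $\delta$.

\subsubsection*{Non-signalling adversaries}

We use the model of \cite{HRW2,AT}. A measurement of Eve selects a convex decomposition of the system, and her outcome $z$ tells her which part occurred.

\begin{defn}\label{def:strategy}
(Strategy). A strategy $w$ against $P$ is a finite decomposition $P=\sum_zp^zP^z$, where $(p^z)$ is a probability distribution and every $P^z$ is a time-ordered non-signalling system. For $f:\sg^n\to\sg$ and $u\in\cU^n$, the distance from uniform of $f(X)$ given Eve's outcome is
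\[
d(f,u\,|\,w)=\frac12\sum_zp^z\,\bigl|\E_{P^z}[f(X)\mid u]\bigr| .
\]
We write $D(P,f,u)$ for its supremum over all strategies.
\end{defn}

Bob's input does not affect this distance, by condition (B). Eve can postpone her measurement until any public seed is known, so we consider only deterministic $f$.

\section{Main result}

The attack of \cite{AT} biases one round, chosen according to the prefix of Alice's output. Our attack may act in every round, and it uses the memory of both devices.

Its first ingredient is classical. A device receives uniform bits $R_1,R_2,\dots$ one at a time, and must at once output $T_i=R_i$ or $T_i=-R_i$. It holds a bit $Z$, known to Eve, and tries to make $f(T)$ equal to $Z$. To anyone who does not know $Z$, the flips must look exactly like independent noise of rate $q$. When $f(T)=T_1$ the device can achieve correlation $2q$. The next lemma says that it can do as well for every $f$.

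\begin{lem}\label{lem:steer}
Let $0<q\le\frac12$, and let $(R_i,T_i)$, $1\le i\le n$, be independent pairs of uniform signs with $\Pr[R_i\ne T_i]=q$. For every $f:\sg^n\to\sg$ there is a sign $Z$, jointly distributed with $(R,T)$, such that
\begin{enumerate}
\item each $R_i$ is uniform and independent of $(Z,R_{<i},T_{<i})$;
\item $\E[Zf(T)]\ge2q$.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app:steer}. The idea of separating a noiseless box from its noise, and so reducing a time-ordered attack to a classical sequential process, is due to Salwey and Wolf \cite{SW}. In their process Alice's device controls a random set of rounds. In ours it controls the flips.

If only Alice's device flips, then $q$ cannot exceed the observed error $\delta$. The second ingredient raises this to $N\delta$. Each device keeps a \emph{level} between $0$ and some integer $L$. Both devices compute the same flips, at rate $q=L\delta$, and a device at level $k$ carries out a fraction $1-k/L$ of them. Devices at neighbouring levels then disagree with probability only $\delta$, while a device at level $0$ carries out every flip. The bits $R_i$ come from noiseless non-local boxes, so on some inputs the two devices receive different bits and can no longer compute the same flips. We arrange for this to happen only once one of them has reached level $L$, after which it never flips again.

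\begin{lem}\label{lem:levels}
Let $L\ge1$ be an integer and $0<\delta\le\frac1{2L}$. For each round $i$, let $h_i:\cU\cup\cV\to\{0,\dots,L\}$ be even on $\cU$ and odd on $\cV$, and let $\sigma_i:\cU\times\cV\to\sg$ satisfy $\sigma_i(u,v)=1$ whenever $h_i(u)<L$ and $h_i(v)<L$. Define the levels
\[
a_i=\max_{j\le i}h_j(u_j),\qquad b_i=\max_{j\le i}h_j(v_j).
\]
Then the system
\begin{equation}\label{eq:levels}
P(x,y|u,v)=\prod_{i=1}^n\tfrac14\Bigl(1+\bigl(1-2\delta|a_i-b_i|\bigr)\,\sigma_i(u_i,v_i)\,x_iy_i\Bigr)
\end{equation}
is time-ordered non-signalling. For every $f$ there is a strategy $w$ against it such that $d(f,u\,|\,w)\ge L\delta$ for all $u$ with $a_n=0$.
\end{lem}

The strategy is defined and checked in Appendix \ref{app:strategy}. Taking the levels to be distances along the chain gives the exact result.

\begin{thm}\label{thm:exact}
Let $N\ge2$, $n\ge1$, $0<\delta\le\frac1{2N}$ and $u^*\in\cU^n$. There is a $\delta$-chained system $P$, which for $N\ge3$ may depend on $u^*$, such that every $f:\sg^n\to\sg$ satisfies
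\[
D(P,f,u^*)\ \ge\ N\delta=\frac{I_N}{2}.
\]
Conversely, for $f(x)=x_1$, every $\delta$-chained system $P$ satisfies $D(P,f,u^*)\le I_N/2$.
\end{thm}

\begin{proof}
Let $L=N$, and let $h_i(j)$ be the distance from $j$ to $u_i^*$ on the cycle. It has the parity of $j$. The vertices with $h_i<N$ form a path. Hence there are signs $\eta_i(j)$, with $\eta_i(u_i^*)=1$, such that $\eta_i(u)\eta_i(v)=s(u,v)$ on each edge of this path. Put $\eta_i=1$ at the one remaining vertex. Define $\sigma_i(u,v)=\eta_i(u)\eta_i(v)s(u,v)$ on allowed pairs, and $\sigma_i(u,v)=1$ on all other pairs.

Lemma \ref{lem:levels} applies. In the system \eqref{eq:levels}, and in each part of Eve's strategy, multiply $x_i$ by $\eta_i(u_i)$ and $y_i$ by $\eta_i(v_i)$. This preserves Definition \ref{def:tons} and does not change Alice's outputs at $u^*$. Call the resulting system $P$. It does not depend on $f$, and $D(P,f,u^*)\ge N\delta$ for every $f$.

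If all input pairs are allowed, then $|h_j(u_j)-h_j(v_j)|=1$ for all $j$, so $|a_i-b_i|\le1$. Since $a_i$ is even and $b_i$ is odd, $|a_i-b_i|=1$. Hence $P$ is $\delta$-chained.

The converse is the single-round bound of \cite{BKP}, whose proof we recall. In each part $P^z$ of a strategy the first round is a non-signalling system. Let $m_j$ be its mean output on input $j$, and let $I_N^z$ be its Bell value. On every edge,
\[
|m_u-s(u,v)m_v|\le2\Pr[X_1Y_1\ne s(u,v)\mid u,v,z].
\]
The signs $s$ multiply to $-1$ around the cycle, so the triangle inequality gives $2|m_{u_1^*}|\le2I_N^z$. Finally, $\sum_zp^zI_N^z=I_N$.
\end{proof}

We now turn to $Q^{\otimes n}$, where Eve must reproduce \eqref{eq:Q} on every pair of inputs. A pair that is not allowed can move the two levels above far apart, and the error in later rounds then exceeds $\delta$. This cannot happen when $L\le2$, which gives the following lemma, also proved in Appendix \ref{app:strategy}.

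\begin{lem}\label{lem:floor}
Let $0<\delta\le\frac14$, and let $P$ be the product of $n$ copies of a system $\frac14(1+C_{uv}xy)$ with $|C_{uv}|\le1-2\delta$ for all $u,v$. Then $D(P,f,u^*)\ge2\delta$ for every $f$ and $u^*$. Moreover, for every $f$ there is a single strategy $w$ with $d(f,u\,|\,w)\ge\delta$ for all $u$.
\end{lem}

For $Q^{\otimes n}$, the last statement removes the factor $\frac2{3n}$ from \eqref{eq:AT} without any knowledge of Alice's inputs.

The loss from $N\delta_N$ to $O(\delta_N)$ is unavoidable. To see why, we remove the rounds one at a time, starting with the last. At each stage Eve's advantage on the XOR is described by two functions of the remaining rounds, one obtained from Alice's outputs and one from Bob's. Suppose they have size at most $M$ and differ by $O(\delta_N)$. Inputs at distance $m$ have error at most $m^2\delta_N$, so going around the cycle in steps of length $m$ bounds the size at the next stage by
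\[
O\Bigl(\frac Nm\,\delta_N+\frac mN\,M\Bigr).
\]
For the best $m$ this replaces $M/\delta_N$ by a constant times its square root. Accordingly, we put
\[
\Lambda_j=N^{2^{1-j}},\qquad\text{so that}\qquad\Lambda_1=N,\quad\Lambda_{j+1}=\sqrt{\Lambda_j}.
\]

\begin{lem}\label{lem:xor}
For all $N\ge2$, $n\ge1$ and $u^*$, we have $D(Q^{\otimes n},\mathrm{XOR},u^*)\le35\,\Lambda_n\delta_N$.
\end{lem}

Running the same recursion backwards produces an attack, and this attack works for every hash function.

\begin{lem}\label{lem:few}
If $\Lambda_n\ge12$, then $D(Q^{\otimes n},f,u^*)\ge\frac1{16}\Lambda_n\delta_N$ for every $f$ and $u^*$.
\end{lem}

These two lemmas are proved in Appendices \ref{app:xor} and \ref{app:few}, using the notation of Appendix \ref{app:causal}. Together with Lemma \ref{lem:floor} they give our second theorem.

\begin{thm}\label{thm:quantum}
For all $N\ge2$, $n\ge1$ and $u^*\in\cU^n$,
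\[
\max\Bigl\{2,\frac{\Lambda_n}{16}\Bigr\}\,\delta_N\ \le\ \min_fD(Q^{\otimes n},f,u^*)\ \le\ D(Q^{\otimes n},\mathrm{XOR},u^*)\ \le\ 35\,\Lambda_n\,\delta_N ,
\]
where the minimum is over all $f:\sg^n\to\sg$. In particular, the minimum is $\Theta(N^{-2+2^{1-n}})$ with absolute constants.
\end{thm}

\begin{proof}
The difference $u-v$ is odd, so $|\cos(\theta_u-\theta_v)|\le\cos\frac\pi{2N}=1-2\delta_N$. Also $\delta_N\le\frac14$. Lemma \ref{lem:floor} therefore gives the lower bound $2\delta_N$. If $\Lambda_n/16>2$, then Lemma \ref{lem:few} applies and gives the larger bound. The upper bound is Lemma \ref{lem:xor}, and the last statement follows from \eqref{eq:delta}.
\end{proof}

\subsubsection*{Concluding remarks and open questions}

Theorems \ref{thm:exact} and \ref{thm:quantum} answer the tightness question of \cite{AT}. The statistics of the chained inequality alone guarantee no amplification for a known input string. The full quantum statistics allow the distance to be squared, up to a constant factor, and $\log_2\log_2N\pm O(1)$ rounds are necessary and sufficient for this. In neither case does the distance tend to zero with $n$.

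The upper bound in Theorem \ref{thm:quantum} assumes that the system of Alice and Bob is exactly $Q^{\otimes n}$. We have not shown how to obtain the same gain from a finite statistical test. We also do not know the exact constant in that theorem for $N\ge3$. Finally, for $N\ge3$, is there a single $\delta$-chained system that satisfies Theorem \ref{thm:exact} for all $u^*$ at once? By Theorem \ref{thm:quantum}, $Q^{\otimes n}$ is not such a system when $n\ge2$ and $N$ is large.

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lem:steer}}\label{app:steer}

Every $f:\sg^n\to\sg$ has a martingale expansion under the uniform distribution,
\begin{equation}\label{eq:doob}
f(x)=\E f+\sum_{i=1}^n\varphi_i(x_{<i})\,x_i,\qquad|\varphi_i|\le1,\qquad\sum_{i=1}^n\E\varphi_i^2\le1,
\end{equation}
where $\varphi_i(x_{<i})=\E[f(X)X_i\mid X_{<i}=x_{<i}]$. The number $|\varphi_i|$ is the influence used in \cite{AT}.

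Let $\cF_i$ be the $\sigma$-field generated by $(R_{\le i},T_{\le i})$. Let $\cL$ be the linear space of all random variables
\[
c=\sum_{i=1}^nt_iR_i,\qquad t_i\text{ real and }\cF_{i-1}\text{-measurable}.
\]
We write $c_k$ for the sum of the first $k$ terms, so that $c_0=0$, and we abbreviate $f(T)$ to $f$. Lemma \ref{lem:steer} will follow by duality from the next inequality. Its first step is in the spirit of Burkholder's weak-type bound for martingale transforms \cite{Burkholder}, and its second step is a martingale form of the maximal correlation argument of Witsenhausen \cite{Wits}.

\begin{lem}\label{lem:L1}
Every $c\in\cL$ satisfies $\E|f-c|\ge2q$.
\end{lem}

\begin{proof}
We first show that $c$ can be modified within $\cL$, without increasing $\E|f-c|$, so that all its partial sums lie in $[-1,1]$. We treat $i=1,\dots,n$ in order, assuming that $|c_j|\le1$ for all $j<i$.

Let $\Omega$ be an atom of $\cF_{i-1}$. Both $c_{i-1}$ and $t_i$ are constant on $\Omega$. Put $\epsilon=|c_{i-1}|+|t_i|-1$. If $\epsilon\le0$, then $|c_i|\le1$ on $\Omega$ already. Otherwise $0<\epsilon\le|t_i|$. The value of $R_i$ splits $\Omega$ into two events of equal probability. On one of them, $\Omega^+$, we have $c_i=\kappa(1+\epsilon)$ for a fixed sign $\kappa$. Call the other event $\Omega^-$.

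On $\Omega$, reduce the modulus of $t_i$ by $\epsilon$. On $\Omega^+$, also set $t_j=0$ for all $j>i$. The resulting variable $c'$ belongs to $\cL$, has the same partial sums before time $i$, and satisfies $|c_i'|\le1$ on $\Omega$. On $\Omega^-$ we have $|c'-c|=\epsilon$, so
\[
\E\bigl[|f-c'|\bigm|\Omega^-\bigr]\le\E\bigl[|f-c|\bigm|\Omega^-\bigr]+\epsilon .
\]
On $\Omega^+$ we have $c'=\kappa$. The terms of $c$ after time $i$ have mean zero given $\cF_i$, so
\[
\E\bigl[|f-c|\bigm|\Omega^+\bigr]\ge\E\bigl[\kappa(c-f)\bigm|\Omega^+\bigr]=1+\epsilon-\kappa\,\E[f\mid\Omega^+]=\E\bigl[|f-c'|\bigm|\Omega^+\bigr]+\epsilon .
\]
Hence $\E|f-c'|\le\E|f-c|$. Doing this on every atom completes step $i$.

We may therefore assume that $|c|\le1$, and then $|f-c|=1-fc$. Expand $f$ by \eqref{eq:doob}. Terms with different indices are orthogonal, and $\E[T_iR_i\mid\cF_{i-1}]=1-2q\ge0$. Also $\sum_i\E t_i^2=\E c^2\le1$. By the Cauchy--Schwarz inequality,
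\[
\E[fc]=(1-2q)\sum_i\E[\varphi_it_i]\le(1-2q)\Bigl(\sum_i\E\varphi_i^2\Bigr)^{1/2}\Bigl(\sum_i\E t_i^2\Bigr)^{1/2}\le1-2q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:steer}]
The probability space is finite, and the $L^1$ distance from $f$ to $\cL$ is at least $2q$. By the Hahn--Banach theorem there is a function $g(R,T)$ with
\[
|g|\le1,\qquad\E[gc]=0\ \text{ for all }c\in\cL,\qquad\E[gf]\ge2q .
\]
Define $Z$ by $\Pr[Z=z\mid R,T]=\frac12(1+zg)$. Then $\E[Zf]=\E[gf]\ge2q$. For every event $\Omega\in\cF_{i-1}$ we have $\mathbf 1_\Omega R_i\in\cL$, so
\[
\E[R_i\mathbf 1_\Omega\mathbf 1_{Z=z}]=\tfrac12\E[R_i\mathbf 1_\Omega]+\tfrac z2\E[gR_i\mathbf 1_\Omega]=0 .
\]
Thus the sign $R_i$ has mean zero given $(Z,R_{<i},T_{<i})$, which is the first assertion.
\end{proof}

\section{Formal definition of the strategy}\label{app:strategy}

\begin{proof}[Proof of Lemma \ref{lem:levels}]
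Fix $f$, and apply Lemma \ref{lem:steer} with $q=L\delta$. Its first assertion allows us to generate $(Z,R,T)$ as follows. Draw $Z$ from its marginal law $(p^z)$. Independently draw a uniform $R\in\sg^n$ and a uniform $\omega\in[0,1]^n$. For $i=1,\dots,n$, set $T_i=1$ if
\[
\omega_i\le\Pr[T_i=1\mid Z,R_{\le i},T_{<i}],
\]
and set $T_i=-1$ otherwise. The conditional probabilities are those of Lemma \ref{lem:steer}, chosen arbitrarily on null events. By the chain rule this reproduces the law of $(Z,R,T)$. It also expresses each $T_i$ as a function $F_i(Z,\omega,R_{\le i})$.

\emph{The system $P^z$.} The two devices share $z$, $\omega$, and independent uniform thresholds $\ell_1,\dots,\ell_n\in\{1,\dots,L\}$. They also share $n$ independent boxes. On inputs $(u_i,v_i)$, box $i$ returns uniform signs $r_i$ to Alice's device and $r_i'$ to Bob's, with $r_ir_i'=\sigma_i(u_i,v_i)$. These boxes are non-signalling because their marginals are uniform. In round $i$ the devices output
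\[
x_i=\begin{cases}F_i(z,\omega,r_{\le i})&\text{if }a_i<\ell_i,\\ r_i&\text{otherwise,}\end{cases}
\qquad\qquad
y_i=\begin{cases}F_i(z,\omega,r'_{\le i})&\text{if }b_i<\ell_i,\\ r_i'&\text{otherwise.}\end{cases}
\]
Let $P^z$ be the resulting law of the outputs.

\emph{$P^z$ is time-ordered non-signalling.} Fix $\omega$ and $\ell$. The pair $(x_{<i},y)$ is a function of $(r_{<i},r',u_{<i},v)$. The law of $(r_{<i},r')$ does not depend on $u_{\ge i}$, since the boxes are independent and non-signalling. This gives condition (A), and (B) is symmetric. Both conditions are preserved by averaging over $\omega$ and $\ell$.

\emph{The mixture $\sum_zp^zP^z$ is \eqref{eq:levels}.} Fix all the inputs, and abbreviate $\sigma_i(u_i,v_i)$ to $\sigma_i$. By parity, one of the parties can never have level $L$: it is Bob if $L$ is even, and Alice if $L$ is odd. Let $R$ be the string that this party receives from the boxes, and put $T_i=F_i(Z,\omega,R_{\le i})$. The string $R$ is uniform and independent of $(Z,\omega,\ell)$. Hence $(Z,R,T)$ has the law of Lemma \ref{lem:steer} and is independent of $\ell$. For $0\le k\le L$ put
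\[
W_i(k)=\begin{cases}T_i&\text{if }k<\ell_i,\\ R_i&\text{otherwise.}\end{cases}
\]
If this party has level $k$ in round $i$, it outputs $W_i(k)$.

If the other party has level $k$ in round $i$, it outputs $\sigma_iW_i(k)$. Indeed, if $k<L$ then $\sigma_1=\dots=\sigma_i=1$, so it has received $R_{\le i}$ and computes the same $T_i$. If $k=L$ then it outputs the bit from its box, which is $\sigma_iR_i=\sigma_iW_i(L)$.

After averaging over $Z$, the triples $(R_i,T_i,\ell_i)$ are independent. The levels are determined by the inputs, so the rounds are independent, and each output is uniform. Moreover, $W_i(a_i)\ne W_i(b_i)$ exactly when $R_i\ne T_i$ and $\min(a_i,b_i)<\ell_i\le\max(a_i,b_i)$. This event has probability $q|a_i-b_i|/L=\delta|a_i-b_i|$. The mixture is therefore \eqref{eq:levels}. In particular, that system is time-ordered non-signalling.

\emph{Eve's advantage.} If $a_n=0$, then Alice outputs $W_i(0)=T_i$ in every round. Hence
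\[
d(f,u\,|\,w)\ge\tfrac12\E[Zf(T)]\ge q=L\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:floor}]
Choose independent random signs $S_i(u,v)$, for every round $i$ and pair $(u,v)$, with means $C_{uv}/(1-2\delta)$. Then $P$ is the average over $S$ of the systems
\[
P_S(x,y|u,v)=\prod_{i=1}^n\tfrac14\bigl(1+(1-2\delta)S_i(u_i,v_i)x_iy_i\bigr).
\]
Eve may include $S$ in her outcome, so it suffices to prove both claims for each $P_S$.

For the first claim take $L=2$. Let $h_i(u_i^*)=0$, let $h_i=2$ on the rest of $\cU$, and let $h_i=1$ on $\cV$. Put $\sigma_i(u,v)=S_i(u,v)S_i(u_i^*,v)$. Lemma \ref{lem:levels} applies, and $|a_i-b_i|=1$ for all inputs. Multiplying $y_i$ by $S_i(u_i^*,v_i)$ is a local operation of Bob's device, and it turns \eqref{eq:levels} into $P_S$. This gives the distance $2\delta$ at $u^*$.

For the second claim take $L=1$, $h_i=0$ on $\cU$, $h_i=1$ on $\cV$, and $\sigma_i=S_i$. The condition on $\sigma_i$ is empty, the system \eqref{eq:levels} is $P_S$, and $a_n=0$ for every $u$.
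\end{proof}

\section{Strategies against the quantum system}\label{app:causal}

From now on $\delta=\delta_N$. We allow Alice every even integer as an input, and Bob every odd integer. For either party, output $x$ on input $j+2N$ is another name for output $-x$ on input $j$. Formula \eqref{eq:Q} is consistent with this convention. It is also unchanged when the same even integer is subtracted from both inputs of a round. We may therefore assume that $u^*=(0,\dots,0)$.

The probability that the two outputs of a round differ is
\begin{equation}\label{eq:p}
p=p(u,v)=\sin^2\frac{\pi(u-v)}{4N},\qquad\text{and}\qquad\delta\le p\le(u-v)^2\delta .
\end{equation}
The lower bound holds because $u-v$ is odd. The upper bound follows from $|\sin m\theta|\le|m\sin\theta|$ for integers $m$.

A \emph{$k$-round function} is a real function of the inputs and outputs of the first $k$ rounds. We write $\|\cdot\|$ for its largest absolute value, and $\E$ for expectation under $Q^{\otimes k}$ at given inputs. A $k$-round function $A$ is \emph{Bob-causal} if $A\cdot Q^{\otimes k}$ satisfies the conditions (B) of Definition \ref{def:tons}. It is \emph{Alice-causal} if $A\cdot Q^{\otimes k}$ satisfies the conditions (A). Each class is a linear space. For $k=0$ both consist of all real numbers.

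For a $k$-round function $A$, and values $x,u,v$ in round $k$, define the $(k-1)$-round function
\[
A^{x,u}=2\sum_yQ(x,y|u,v)\,A(\,\cdot\,;x,y,u,v).
\]
Summing $A\cdot Q^{\otimes k}$ over $y_k$ gives $\frac12A^{x,u}Q^{\otimes(k-1)}$, and all entries of $Q$ are positive. This yields the following criterion.
\begin{quote}
$(*)$\quad $A$ is Bob-causal if and only if, for all $x$ and $u$, the function $A^{x,u}$ does not depend on $v$ and is Bob-causal.
\end{quote}
The symmetric criterion for an Alice-causal function $B$ uses $B^{y,v}$, defined by summing over $x$. In particular, a function stays causal when we append rounds on which it does not depend.

\begin{lem}\label{lem:g}
$2D(Q^{\otimes n},f,u^*)$ is the maximum of $\E[g\,f(X)\mid u^*]$ over all $n$-round functions $g$ with $\|g\|\le1$ that are both Alice-causal and Bob-causal.
\end{lem}

\begin{proof}
Given a strategy $w$, put $g=\sum_z\pm p^zP^z/Q^{\otimes n}$, where the sign of the $z$-th term is that of $\E_{P^z}[f(X)\mid u^*]$. Then $g$ has the stated properties, and $\E[gf\mid u^*]=2d(f,u^*|w)$.

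Conversely, given $g$, the two arrays $\frac12(1\pm g)Q^{\otimes n}$ are non-negative and satisfy (A) and (B). By the case $i=1$ of these conditions, their total masses do not depend on the inputs. Normalising them gives a strategy $w$ with $2d(f,u^*|w)\ge\E[gf\mid u^*]$.
\end{proof}

\section{Proof of Lemma \ref{lem:xor}}\label{app:xor}

Let $g$ be as in Lemma \ref{lem:g}. We define pairs $(A_j,B_j)$ of $(n-j)$-round functions, with $A_j$ Bob-causal and $B_j$ Alice-causal, starting from $A_0=B_0=g$. Given $(A_j,B_j)$ with $j<n$, average over the outputs $x,y$ of their last round, at inputs $u,v$, to obtain
\[
\Gamma_u=\E[xA_j]=\tfrac12\sum_xx\,A_j^{x,u},\qquad\Gamma_v=\E[yB_j]=\tfrac12\sum_yy\,B_j^{y,v}.
\]
By $(*)$, $\Gamma_u$ is independent of $v$ and Bob-causal, while $\Gamma_v$ is independent of $u$ and Alice-causal. So $\Gamma_l$ is defined for every integer $l$, and $\Gamma_{l+2N}=-\Gamma_l$. Put $A_{j+1}=\Gamma_0$ and $B_{j+1}=\Gamma_1$. After $n$ steps we reach the number
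\[
A_n=\E[g\,X_1\cdots X_n\mid u^*].
\]

Let $M_j=\max(\|A_j\|,\|B_j\|)$ and $\tau_j=\|A_j-B_j\|$. Then $M_0\le1$, $\tau_0=0$ and $M_{j+1}\le M_j$. The quantity $|xA_j-yB_j|$ is at most $\tau_j$ when $x=y$, and at most $2M_j$ otherwise. By \eqref{eq:p},
\begin{equation}\label{eq:step}
\|\Gamma_u-\Gamma_v\|\le\tau_j+2\delta(u-v)^2M_j .
\end{equation}
In particular,
\begin{equation}\label{eq:tau}
\tau_{j+1}\le\tau_j+2\delta M_j .
\end{equation}

Let $m$ be a positive odd integer, and put $K=2\lceil N/m\rceil$. Since $K$ is even and $K\le2N\le Km$, we can write $2N$ as a sum of $K$ odd integers between $1$ and $m$. Their squares sum to at most $2Nm$. Go from any integer $l$ to $l+2N$ in steps of these lengths, and apply \eqref{eq:step} to each step. As $\Gamma_l-\Gamma_{l+2N}=2\Gamma_l$, we get
\begin{equation}\label{eq:M}
M_{j+1}\le\Bigl\lceil\frac Nm\Bigr\rceil\tau_j+2N\delta\,m\,M_j .
\end{equation}

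Taking $m=1$ and $j=0$ shows that $M_j\le M_1\le2N\delta$ for all $j\ge1$. By \eqref{eq:delta} we have $2N\delta\le\frac5{4N}$. Put $n'=\min(n,N)$. For $j\le n'$, inequality \eqref{eq:tau} then gives
\[
\tau_j\le2\delta\,(1+N\cdot2N\delta)\le5\delta .
\]

We claim that $M_j\le49\Lambda_j\delta$ for $1\le j\le n'$. This holds for $j=1$. Suppose that it holds for some $j<n'$, and write $\nu=\Lambda_{j+1}\ge1$, so that $\Lambda_j=\nu^2$. Choose an odd $m$ with $\frac{2N}{7\nu}\le m\le\frac{2N}{7\nu}+2$. Using both bounds on $M_j$ in \eqref{eq:M}, we obtain
\[
M_{j+1}\le\Bigl(\frac{7\nu}2+1\Bigr)5\delta+\frac5{4N}\Bigl(\frac{2N}{7\nu}\cdot49\nu^2\delta+2\cdot2N\delta\Bigr)=(35\nu+10)\,\delta\le49\nu\delta .
\]
This proves the claim.

It follows that $|A_n|\le M_{n'}\le49\Lambda_{n'}\delta$. If $n\le N$ then $\Lambda_{n'}=\Lambda_n$. If $n>N$ then $\Lambda_{n'}=\Lambda_N\le\sqrt2\le\sqrt2\,\Lambda_n$, because $\log_2N\le2^{N-2}$. In both cases Lemma \ref{lem:g} gives
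\[
D(Q^{\otimes n},\mathrm{XOR},u^*)\le\frac{49\sqrt2}2\,\Lambda_n\delta\le35\,\Lambda_n\delta ,
\]
as required. \qed

\section{Proof of Lemma \ref{lem:few}}\label{app:few}

Consider one round with inputs $(u,v)$. For real $\alpha,\beta$ define
\[
H[\alpha,\beta](x,y)=\frac{\alpha x+\beta y}{4Q(x,y|u,v)} .
\]
The denominator is $2(1-p)$ when $x=y$, and $2p$ otherwise. Direct calculation gives
\begin{equation}\label{eq:H}
\E[H\mid x]=\alpha x,\qquad\E[H\mid y]=\beta y,\qquad|H|\le\max\Bigl\{\frac{|\alpha+\beta|}{2(1-p)},\ \frac{|\alpha-\beta|}{2p}\Bigr\}.
\end{equation}
Replacing $(y,v)$ by $(-y,v+2N)$ exchanges $p$ with $1-p$ and leaves $y\cos\theta_v$ unchanged. When we define a function on a given pair of inputs, we always use a representative with $p\le\frac12$. Since $|\cos\theta_u-\cos\theta_v|\le2|\sin\frac{\theta_u-\theta_v}2|=2\sqrt p$, we also have
\begin{equation}\label{eq:cos}
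|\alpha\cos\theta_u-\beta\cos\theta_v|\le|\alpha-\beta|+2|\beta|\sqrt p .
\end{equation}

The next lemma reverses the recursion of Appendix \ref{app:xor}.

\begin{lem}\label{lem:lift}
Let $\lambda\ge12$, $k\ge0$ and $\varphi:\sg^k\to[-1,1]$. There are $k$-round functions $A$ and $B$, with $A$ Bob-causal and $B$ Alice-causal, such that
\[
\E[A\mid x,u^*]=\frac\lambda4\,\varphi(x),\qquad\|A-B\|\le1-2^{-k},\qquad\|A\|,\|B\|\le\mu_k:=\frac{\lambda^{2^k}}{2^{k+2}} .
\]
\end{lem}

\begin{proof}
Note that $\mu_0\ge3$ and $\mu_{k+1}=2^{k+1}\mu_k^2$, so $\mu_k\ge3$ for all $k$. For $k=0$ take $A=B=\lambda\varphi/4$.

Suppose that the lemma holds for $k$, and let $\varphi$ have $k+1$ variables. Let $(A_\pm,B_\pm)$ be the pairs for the two functions $\varphi(\,\cdot\,,\pm1)$, and put
\[
\alpha_0=\frac{A_++A_-}2,\quad\alpha_1=\frac{A_+-A_-}2,\quad\beta_0=\frac{B_++B_-}2,\quad\beta_1=\frac{B_+-B_-}2 .
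\]
Write $\mu=\mu_k$ and $\epsilon=2^{-k-1}$. By the induction hypothesis, we have pointwise
\begin{equation}\label{eq:ind}
|\alpha_0|+|\alpha_1|\le\mu,\qquad|\beta_0|+|\beta_1|\le\mu,\qquad|\alpha_0-\beta_0|+|\alpha_1-\beta_1|\le1-2\epsilon .
\end{equation}

Fix the inputs and outputs of the first $k$ rounds, and the inputs $(u,v)$ of round $k+1$. Put $\alpha=\alpha_1\cos\theta_u$, $\beta=\beta_1\cos\theta_v$ and $e=|\alpha_1-\beta_1|+\epsilon\le1$. By \eqref{eq:cos} and the inequality $2\mu\sqrt p\le\epsilon+\mu^2p/\epsilon$,
\[
|\alpha-\beta|\le e+\frac{\mu^2p}\epsilon\le(1-p)\,e+p\Bigl(1+\frac{\mu^2}\epsilon\Bigr).
\]
We can therefore write $\alpha-\beta=\gamma+\gamma'$ with $|\gamma|\le(1-p)e$ and $|\gamma'|\le p(1+\mu^2/\epsilon)$. As functions of the outputs of round $k+1$, define
\[
A=\alpha_0+H[\alpha,\alpha-\gamma'],\qquad B=\beta_0+H[\beta+\gamma',\beta].
\]

By \eqref{eq:H},
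\[
A^{x,u}=\alpha_0+x\alpha_1\cos\theta_u,\qquad B^{y,v}=\beta_0+y\beta_1\cos\theta_v .
\]
These are linear combinations of $A_\pm$ and of $B_\pm$ respectively, and neither depends on the other party's last input. By $(*)$, $A$ is Bob-causal and $B$ is Alice-causal. Also $A^{\pm1,0}=A_\pm$, which gives the required conditional expectation.

Next, $A-B=\alpha_0-\beta_0+H[\gamma,\gamma]$. By \eqref{eq:H} and \eqref{eq:ind},
\[
|A-B|\le|\alpha_0-\beta_0|+e\le1-\epsilon=1-2^{-(k+1)} .
\]
Finally, since $p\le\frac12$ and $\mu\ge3$,
\[
|A|\le|\alpha_0|+2|\alpha|+\frac{|\gamma'|}{2p}\le2\mu+\frac12+2^k\mu^2\le2^{k+1}\mu^2=\mu_{k+1} .
\]
The same calculation bounds $|B|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:few}]
Expand $f$ as in \eqref{eq:doob}. For each $1\le i\le n$, apply Lemma \ref{lem:lift} with $k=i-1$, $\varphi=\varphi_i$ and $\lambda=\Lambda_i\ge\Lambda_n\ge12$. Since $\Lambda_i^{2^{i-1}}=N$, the resulting pair satisfies $\|A\|,\|B\|\le N/4$ and $\|A-B\|\le1$. Define the $i$-round function
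\[
g_i=\delta\,H[A\cos\theta_{u_i},\,B\cos\theta_{v_i}](x_i,y_i).
\]
By \eqref{eq:H} we have $g_i^{x,u}=\delta xA\cos\theta_u$ and $g_i^{y,v}=\delta yB\cos\theta_v$. So by $(*)$, $g_i$ is both Bob-causal and Alice-causal, and it remains so as an $n$-round function. Moreover,
\[
\E[g_i\mid x,u^*]=\frac{\delta\Lambda_i}4\,\varphi_i(x_{<i})\,x_i .
\]
By \eqref{eq:H}, \eqref{eq:cos}, the bounds $\delta\le p\le\frac12$ and \eqref{eq:delta},
\[
\|g_i\|\le\max\Bigl\{\frac{N\delta}2,\ \frac12+\frac{N\sqrt\delta}4\Bigr\}\le1 .
\]

Now put
\[
g=\frac{\delta\Lambda_n}8\,\E f+\sum_{i=1}^n\frac{\Lambda_n}{2\Lambda_i}\,g_i .
\]
This function is both Alice-causal and Bob-causal. For $i<n$ we have $\Lambda_i=\Lambda_{i+1}^2\ge12\Lambda_{i+1}$, so
\[
\|g\|\le\frac{N\delta}8+\frac12\sum_{j\ge0}12^{-j}\le\frac1{16}+\frac6{11}<1 .
\]
By \eqref{eq:doob}, $\E[g\mid x,u^*]=\frac{\delta\Lambda_n}8f(x)$. Hence $\E[g\,f(X)\mid u^*]=\delta\Lambda_n/8$, and Lemma \ref{lem:g} gives $D(Q^{\otimes n},f,u^*)\ge\delta\Lambda_n/16$.
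\end{proof}

\end{document}
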